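# Early-Stopped Gradient Descent is Robust to Label Noise up to the Optimal Cluster Radius and Corruption Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Soltanolkotabi and Oymak proved that a one-hidden layer network trained by early-stopped gradient descent recovers the true labels of clustered data when some labels are corrupted. We determine the limits of this guarantee. Consider $K$ clusters in $\mathbb R^d$, with label gap $\delta$ and smallest kernel eigenvalue $\lambda$. We show that the network is correct on every cluster up to a cluster radius of order $\min\{\delta/\sqrt d,\ \delta\sqrt{\lambda/K},\ \sqrt\lambda/K\}$. The earlier bound was $\min\{\delta/\sqrt d,\ \delta\lambda^2/K^2\}$. The tolerated corruption rises from $\delta/8$ to any level below $\delta/4$, and the required width drops to the square root of its earlier value. For every admissible activation we prove that the corruption level and the order of the radius are optimal, whatever the stopping time. With one-hot labels, any corruption level below $1/2$ is tolerated. The guarantees extend to networks of any fixed depth.

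## 1 Introduction

An overparameterized network can memorize corrupted labels, yet it often predicts the true ones if training stops early. Li, Soltanolkotabi and Oymak [1] proved a strong form of this statement. Their inputs lie in $K$ clusters of radius $\varepsilon_0$, and an arbitrary fraction $\rho$ of the labels in each cluster is changed. The early-stopped network then predicts the true label at *every* point of every cluster.

Their theorem needs very tight clusters, and the corruption it allows shrinks with the number of classes. They ask whether order $n$ corruptions among $n$ samples can be tolerated, and whether the result extends to deeper networks. We answer both questions and find the optimal radius and corruption level for their algorithm. In the table, $\mathbf C$ is the matrix of cluster centers and logarithmic factors are suppressed.

| | [1, Theorems 2.2 and 8.13] | This paper |
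|---|---|---|
| Radius | $\min\{\delta/\sqrt d,\ \delta\lambda^2/K^2\}$ | $\min\{\delta/\sqrt d,\ \delta\sqrt{\lambda/K},\ \sqrt\lambda/K\}$, optimal |
| Corruption, scalar labels | $\rho\le\delta/8$ | $\rho<\delta/4$, optimal |
| Corruption, one-hot labels | not covered | $\rho<1/2$, optimal |
| Width | $K^2\Vert\mathbf C\Vert^4/\lambda^4$ | $K\Vert\mathbf C\Vert^2/\lambda^2$ |
| Hidden layers | one | any fixed number, at larger width |

The lower bound exposes a way in which early stopping fails. Corrupted points in many clusters can each exert a small force on one *clean* cluster, and together they change its predicted label.

### 1.1 Prior Art

**Robustness to label corruption:** The closest work is [1]. Its analysis has been applied or adapted to coreset selection [2], label refinement [3], novelty detection [4] and outlier detection [5]. We know of no later improvement of its radius, and of no matching lower bound. Other work controls average test error, using the low-rank structure of the Jacobian [6], regularization toward initialization [7], early stopping under random labels [8, 9, 10], or comparison with the best halfspace under adversarial noise [11]. Such bounds do not give correctness at every point of every cluster. The plurality condition in our Theorem 2.3 is a deterministic analogue of the noise condition in [7].

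**Overparameterized neural networks:** We work in the tangent kernel regime [12, 13]. Our Theorem 4.1 adapts the path-length argument of Oymak and Soltanolkotabi [14] to a perturbed gradient. The Jacobian estimates at the centers follow [15], and the eigenvalue estimate for deep networks follows [16].

**Sensitivity to inputs:** Two of our three radius counterexamples use known perturbation directions: the signed sum of the cluster centers [17] and directions orthogonal to the data [18]. The third, which gives the threshold $\sqrt\lambda/K$, appears to be new.

### 1.2 Models

We use the data and network models of [1].

**Definition 1.1 ($(\rho,\varepsilon_0,\delta)$ corrupted dataset).** Let $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^d$ be unit vectors, with $K\ge2$, and let $\mathcal B_\ell$ be the closed ball of radius $\varepsilon_0$ around $\mathbf c_\ell$.

- The samples $(x_i,y_i)_{i=1}^n$ are deterministic. Sample $i$ belongs to cluster $\ell(i)$, and $x_i\in\mathcal B_{\ell(i)}$ is a unit vector.
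- The cluster sizes satisfy $c_{low}n/K\le n_\ell\le c_{up}n/K$.
- Labels lie in a set $\mathcal Y\subset[-1,1]$ of $\bar K\le K$ values, at mutual distance at least $\delta\in(0,2]$.
- Cluster $\ell$ has a true label $\tilde y_\ell\in\mathcal Y$, and at most $\rho n_\ell$ of its observed labels differ from it. Centers with different true labels are at least $2\varepsilon_0$ apart.

**Definition 1.2 (Correct predictor).** A function $f$ is *correct* if, for all $\ell$ and all $x\in\mathcal B_\ell$, the unique element of $\mathcal Y$ nearest to $f(x)$ is $\tilde y_\ell$.

**Network model:** Let $f(W,x)=v^T\phi(Wx)$, where $W\in\mathbb R^{k\times d}$ and $k$ is even. The fixed vector $v$ has $k/2$ entries equal to each of $\pm1/\sqrt k$. The activation is nonconstant and satisfies $|\phi(0)|,|\phi'|,|\phi''|\le\Gamma$ for some $\Gamma\ge1$. Starting from $W_0$ with i.i.d. $\mathcal N(0,1)$ entries, we run
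$$W_{\tau+1}=W_\tau-\eta\nabla\mathcal L(W_\tau),\qquad \mathcal L(W)=\frac12\sum_{i=1}^n(f(W,x_i)-y_i)^2 .$$

Unless stated otherwise, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\Gamma,c_{low},c_{up}$. Gradients are taken in the weights and treated as Euclidean vectors. For matrices, $\|\cdot\|$ is the spectral norm.

## 2 Main results

**Definition 2.1 (Cluster covariance and critical radius).** Let $\mathbf C\in\mathbb R^{K\times d}$ have rows $\mathbf c_\ell^T$. As in [1], let $\lambda$ be the smallest eigenvalue of
$$\Sigma(\mathbf C)=(\mathbf C\mathbf C^T)\odot\mathbb E[\phi'(\mathbf Cg)\phi'(\mathbf Cg)^T],\qquad g\sim\mathcal N(0,I_d),$$
and assume $\lambda>0$. For a confidence parameter $u\ge1$, define
$$\varepsilon_\star(u)=\min\Big\{\frac{\delta}{\sqrt d},\ \ \frac\delta u\sqrt{\frac\lambda K},\ \ \frac{\sqrt\lambda}{K}\Big\}.$$

Note that $\lambda\le\Gamma^2$ and $1\le\|\mathbf C\|^2\le K$.

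**Theorem 2.2 (Main result).** There are constants $c_0,C_0>0$ such that the following holds. Let $\gamma\in(0,1]$ and $u\ge1$. Consider a corrupted dataset with $\rho\le(1-\gamma)\delta/4$, and suppose
$$\varepsilon_0\le c_0\gamma\,\varepsilon_\star(u),\qquad k\ge C_0u^2\frac{K\|\mathbf C\|^2}{\lambda^2},\qquad 0<\eta\le\frac{K}{2c_{up}n\Gamma^2\|\mathbf C\|^2}.\tag{2.1}$$
There is a deterministic stopping time
$$T\lesssim\frac{K}{\eta n\lambda}\log\frac{4uK}{\gamma\delta}$$
such that, with probability at least $1-e^{-u^2}$, the network $f(W_T,\cdot)$ is correct and $\|W_\tau-W_0\|_F\lesssim u\sqrt{K/\lambda}$ for all $\tau\le T$.

The choice $\gamma=1/2$, $u^2=100\log K$ covers the corruption level and confidence of [1].

**Robustness.** The part of the radius that does not involve $d$ improves on [1] by a factor of order at least $K/\lambda^{3/2}$. The condition $\varepsilon_0\lesssim\delta/\sqrt d$ also appears in the precise statement [1, Theorem 8.13]. Theorem 2.5 shows that it cannot be dropped.

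**Early stopping time.** At the largest step size, $T$ is of order $\|\mathbf C\|^2/\lambda$ times a logarithm. The proof shows that the network stays correct until a time of order $(\|\mathbf C\|^2/\lambda)\cdot u\sqrt K/(\gamma\delta)$.

**Overparameterization.** The width is the one that [1, Theorem 5.1] needs for clusters of radius zero. Neither the width nor the radius depends on $n$, even logarithmically.

### 2.1 Several outputs and several layers

Scalar labels force $\delta\le2/(\bar K-1)$. To remove the dependence on $\bar K$, we use a network with $\bar K$ outputs, a route suggested by a remark in the arXiv source of [1]. Each output has its own block of $k$ hidden units, and we train with the square loss on one-hot labels.

**Theorem 2.3 (A plurality suffices).** Suppose that in every cluster the fraction of samples labeled with the true class exceeds that of each other class by at least $\gamma>0$. Assume (2.1) with $\delta=1$. With probability at least $1-\bar Ke^{-u^2}$, the largest output at time $T$ is that of the true class, at every point of every $\mathcal B_\ell$.

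The hypothesis holds whenever $\rho\le(1-\gamma)/2$. Thus nearly $n/2$ corruptions are tolerated for any number of classes. At $\rho=1/2$ two different ground truths can produce the same data, so no method can succeed.

Next consider $D\ge2$ hidden layers of width $k$:
$$x^{(0)}=x,\qquad z_m=W_mx^{(m-1)},\qquad x^{(m)}=\phi(z_m)/\sqrt k,\qquad f=v^T\phi(z_D).$$
All layers $W_1,\dots,W_D$ are trained from i.i.d. $\mathcal N(0,1)$ entries. The fixed vector $v$ has independent uniform $\pm1/\sqrt k$ entries. Put $Q_0=\mathbf C\mathbf C^T$ and $Q_m=\mathbb E[\phi(g_m)\phi(g_m)^T]$, where $g_m\sim\mathcal N(0,Q_{m-1})$. For this network, let $\lambda>0$ be the smallest eigenvalue of
$$\Sigma_D=Q_{D-1}\odot\mathbb E[\phi'(g_D)\phi'(g_D)^T].$$

**Theorem 2.4 (Deep networks).** Theorem 2.2, and Theorem 2.3 with one network per class, hold at depth $D$ if (2.1) is replaced by
$$u^2\ge\log(kK),\qquad \varepsilon_0\le \frac{c_0\gamma\,\varepsilon_\star(u)}{u},\qquad k\ge\frac{C_0u^4K}{\lambda\gamma^2\varepsilon_\star(u)^2},\qquad 0<\eta\le\frac{c_0}{n}.\tag{2.2}$$
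Here the constants also depend on $D$ and $\phi$.

### 2.2 Beyond these thresholds no stopping time works

We return to one hidden layer and scalar labels.

**Theorem 2.5 (Optimality).** For every activation allowed in Section 1.2 there are $K_0,C_1,\lambda_0>0$, depending only on $\phi$, with the following property. Let $K\ge K_0$, $d>K$, $0<\delta\le1/4$ and $0<\lambda\le\lambda_0$. Suppose that either

1. $\rho=\delta/8$ and $\varepsilon_0=C_1\varepsilon_\star(1)$, or
2. $\rho>\delta/4$ and $\varepsilon_0=0$.

Then there is a $(\rho,\varepsilon_0,\delta)$ corrupted dataset, with equal cluster sizes and smallest eigenvalue exactly $\lambda$, on which gradient descent fails in the following sense. For every fixed $0<\eta\le1/(n\Gamma^2)$ and all sufficiently large $k$, with probability at least $0.9$, none of the networks $f(W_\tau,\cdot)$, $\tau\ge0$, is correct.

These datasets have $\|\mathbf C\|^2\ge K/2$, so every step size in (2.1) is covered. The failure persists even if the stopping time is chosen with knowledge of the true labels.

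### 2.3 Key Technical Ideas

The proof in [1] compares training on the data with training on the centers, and its comparison error grows with time. We instead split the loss exactly into a between-cluster part and a within-cluster part.

The first part contracts the cluster-averaged residuals. The second has a gradient of size $O(\varepsilon_0\delta)$ after normalization, because centered residuals sum to zero in each cluster. Contraction keeps this force from accumulating in the averaged residuals, and it moves each cluster average by only $O(\varepsilon_0\delta K/\sqrt\lambda)$. This gives the third term of $\varepsilon_\star$. The other two terms control the variation of the network inside a cluster.

For the matching lower bound we align all these forces against a pair of clean clusters. Symmetry reduces the kernel dynamics to a nonnegative $2\times2$ recursion. That recursion has an invariant cone containing no correct predictor.

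## 3 Conclusions

We identified the worst-case cluster radius, up to a constant, and the exact worst-case corruption threshold for the algorithm of [1]. We also extended its guarantee to order $n$ corruptions and to deep networks. We do not claim that our widths are optimal. The lower bound concerns wide one-hidden layer networks with $d>K$. The optimal radius in low dimension, and the case of ReLU, are not settled here.

## 4 Technical Approach and General Theory

Let $f(\theta,x)$ be any model that is continuously differentiable in $\theta$, and let the labels be arbitrary numbers in $[-1,1]$. We use the following notation:

- $h=n\eta$, $p_\ell=n_\ell/n$, $P=\operatorname{diag}(p_\ell)$ and $\tilde x_i=\mathbf c_{\ell(i)}$;
- $\|a_i\|_n=(\frac1n\sum_ia_i^2)^{1/2}$;
- $r_i=f(\theta,x_i)-y_i$, and $\bar f_\ell,\bar y_\ell,\bar r_\ell$ are the averages of $f(\theta,x_i),y_i,r_i$ over cluster $\ell$;
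- $\sigma_{\min}(A)=\min_{\|z\|=1}\|A^Tz\|$;
- $\mathcal D$ is the closed ball of radius $R$ around $\theta_0$.

### 4.1 Splitting the loss

The analysis of variance identity gives
$$\frac{\mathcal L(\theta)}n=\frac12\|F(\theta)\|^2+V(\theta),\qquad F_\ell=\sqrt{p_\ell}\,\bar r_\ell,\qquad V=\frac12\|r_i-\bar r_{\ell(i)}\|_n^2 .$$
Let $A(\theta)$ be the Jacobian of $F$.

**Assumption 1 (Stable averaged Jacobian).** For all $\theta,\theta'\in\mathcal D$,
$$\sigma_{\min}(A(\theta))\ge\alpha>0,\qquad \|A(\theta)\|\le\beta,\qquad \|A(\theta)-A(\theta')\|\le\alpha/4.$$

**Assumption 2 (Small within-cluster force).** $\|\nabla V\|\le G$ on $\mathcal D$, where $G>0$.

**Theorem 4.1.** Suppose Assumptions 1 and 2 hold and $h\le1/\beta^2$. Let $t_*\ge1/\alpha^2$ satisfy $13\|F(\theta_0)\|/\alpha+136\,t_*G\le R$. Then, whenever $h\tau\le t_*$, we have $\theta_\tau\in\mathcal D$ and
$$\|F(\theta_\tau)\|\le e^{-h\alpha^2\tau/8}\|F(\theta_0)\|+10G/\alpha.\tag{4.1}$$

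### 4.2 Meta result on label averaging

Let $J(\theta)$ have rows $\nabla f(\theta,\mathbf c_\ell)^T$, and put
$$\omega_i=\sup_{\theta\in\mathcal D}\|\nabla f(\theta,x_i)-\nabla f(\theta,\tilde x_i)\|.$$

**Theorem 4.2.** Let $\zeta\in(0,1]$ and $M\ge1+\|f(\theta_0,x_i)\|_n$. Set
$$q=\sqrt{K/c_{low}},\qquad \alpha=\sqrt{\lambda/8}\,/q,\qquad R=70M/\alpha,\qquad \Theta=Mq/\zeta.$$
Suppose $h\le1/(2\|P^{1/2}J(\theta_0)\|^2)$ and that, for some $\omega\ge0$:

- **(a)** $\sigma_{\min}(J(\theta_0))^2\ge\lambda/2$, and $\|P^{1/2}(J(\theta)-J(\theta_0))\|\le\alpha/16$ on $\mathcal D$;
- **(b)** $\|\omega_i\|_n\le\omega$, $\ \frac1n\sum_i|y_i-\bar y_{\ell(i)}|\,\omega_i\le\delta\omega$, and $\|f(\theta_0,x_i)-f(\theta_0,\tilde x_i)\|_n\le\omega R$;
- **(c)** $\omega R\le1$ and $\omega(\delta+2\omega R)\le\zeta\alpha/(20q)$.

Then $\theta_\tau\in\mathcal D$ while $h\alpha^2\tau\le8\Theta$. Moreover, $\max_\ell|\bar f_\ell(\theta_\tau)-\bar y_\ell|\le\zeta$ whenever
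$$8\log(2\Theta)\le h\alpha^2\tau\le8\Theta.\tag{4.2}$$
This window contains $T=\lceil8\log(2\Theta)/(h\alpha^2)\rceil$.

## 5 Proofs

### 5.1 Proofs for General Theory

#### 5.1.1 Proof of Theorem 4.1

We argue by induction. Suppose $\theta_0,\dots,\theta_\tau\in\mathcal D$ and $h\tau\le t_*$. Fix $s<\tau$. Write $F,A,\nabla V$ for the values at $\theta_s$, and $F_+=F(\theta_{s+1})$. Put
$$a=\|A^TF\|\ge\alpha\|F\|,\qquad b_s=\sqrt{a^2+G^2}.$$

Let $\tilde A$ be the average Jacobian on the segment $[\theta_s,\theta_{s+1}]$. Then
$$F_+=F-h\tilde A(A^TF+\nabla V),\qquad \|\tilde A\|\le\beta,\qquad\|(\tilde A-A)^TF\|\le a/4.$$
Using $h\beta^2\le1$, and then $\frac92aG\le\frac14a^2+\frac{81}4G^2$, we obtain
$$\begin{aligned}\|F_+\|^2&\le\|F\|^2-2h\big(\tfrac34a^2-\tfrac54aG\big)+h(a+G)^2\\&\le\|F\|^2-\tfrac h4b_s^2+22hG^2.\end{aligned}\tag{5.1}$$
Since $b_s\ge\alpha\|F\|$, iterating gives
$$\|F(\theta_\tau)\|^2\le(1-h\alpha^2/4)^\tau\|F(\theta_0)\|^2+88G^2/\alpha^2.$$
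This implies (4.1) at time $\tau$.

To bound the path length, put $E_s=(\|F(\theta_s)\|^2+G^2/\alpha^2)^{1/2}$, so that $G/\alpha\le E_s\le b_s/\alpha$. By (5.1),
$$E_{s+1}-E_s\le\frac{E_{s+1}^2-E_s^2}{2E_s}\le-\frac{h\alpha b_s}8+11h\alpha G.$$
Also $E_0-E_\tau\le\|F(\theta_0)\|$ and $\|\theta_{s+1}-\theta_s\|\le\sqrt2\,hb_s$. Summing over $s<\tau$ yields
$$\|\theta_\tau-\theta_0\|\le12\|F(\theta_0)\|/\alpha+125\,t_*G.$$
Finally, $h\beta\le1/\alpha$ and $h\le1/\alpha^2\le t_*$. By (4.1), the next step has length at most
$$h\beta\|F(\theta_\tau)\|+hG\le\|F(\theta_0)\|/\alpha+11\,t_*G.$$
Hence $\theta_{\tau+1}\in\mathcal D$. ∎

#### 5.1.2 Proof of Theorem 4.2

Row $\ell$ of $A(\theta)-P^{1/2}J(\theta)$ is $\sqrt{p_\ell}$ times the cluster average of $\nabla f(\theta,x_i)-\nabla f(\theta,\mathbf c_\ell)$. This matrix therefore has Frobenius norm at most $\omega\le1/R\le\alpha/70$. With (a),
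$$\|A(\theta)-P^{1/2}J(\theta_0)\|\le\alpha/8\quad\text{on }\mathcal D.$$
Since $\sigma_{\min}(P^{1/2}J(\theta_0))\ge2\alpha$, Assumption 1 holds with $\beta=\sqrt2\|P^{1/2}J(\theta_0)\|$.

Centered residuals sum to zero in each cluster, so
$$\nabla V=\frac1n\sum_i(r_i-\bar r_{\ell(i)})\big(\nabla f(\theta,x_i)-\nabla f(\theta,\tilde x_i)\big).$$
A mean minimizes squared deviations. Integrating gradients from $\theta_0$ to $\theta$ and using (b), we get
$$\|f(\theta,x_i)-\bar f_{\ell(i)}\|_n\le\|f(\theta,x_i)-f(\theta,\tilde x_i)\|_n\le2\omega R.$$
Split $r_i-\bar r_{\ell(i)}$ into its label part and its prediction part. By (b), Cauchy–Schwarz and (c),
$$\|\nabla V\|\le\delta\omega+2\omega^2R\le G:=\zeta\alpha/(20q).$$

Take $t_*=8\Theta/\alpha^2$. We have $\|F(\theta_0)\|\le M$ and $136\,t_*G=54.4M/\alpha$, so Theorem 4.1 applies. In the window (4.2),
$$|\bar f_\ell-\bar y_\ell|\le q\|F(\theta_\tau)\|\le\frac{qM}{2\Theta}+\frac{10qG}{\alpha}=\zeta.$$
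The window contains $T$ because $h\alpha^2\le1$ and $8\log(2\Theta)+1\le8\Theta$ for $\Theta\ge1$. ∎

### 5.2 Proofs for Neural Networks

Besides the Hoeffding and Bernstein inequalities, we use the following facts from [19, 20].

- **Matrix Chernoff.** Consider a sum of independent positive semidefinite $K\times K$ matrices of norm at most $L$, whose expectation has smallest eigenvalue $\lambda$. Its smallest eigenvalue is at least $\lambda/2$ with probability at least $1-Ke^{-\lambda/(8L)}$.
- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Lt$ with probability at most $e^{-t^2/2}$. A standard Gaussian $k\times d$ matrix has expected norm at most $\sqrt k+\sqrt d$.
- **Dudley.** Let $Z$ be continuous with $\|Z(x)-Z(x')\|_{\psi_2}\le\|x-x'\|$. Its oscillation on a ball of radius $\varepsilon$ in $\mathbb R^d$ is $\lesssim\varepsilon(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.
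- **Sudakov.** If $N$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their expected maximum is $\gtrsim a\sqrt{\log N}$.

Write $Z=f(\theta_0,\cdot)$ for the network at initialization.

**Lemma 5.1.** Suppose $\|Z(x)\|_{\psi_2}\lesssim1$ for unit $x$, and $\|Z(x)-Z(x')\|_{\psi_2}\lesssim\|x-x'\|$ for all $x,x'$. With probability at least $1-\frac12e^{-u^2}$,
$$\|Z(x_i)\|_n\lesssim u,\qquad\|Z(x_i)-Z(\tilde x_i)\|_n\lesssim u\varepsilon_0,$$
$$\max_\ell\sup_{x\in\mathcal B_\ell}|Z(x)-Z(\mathbf c_\ell)|\lesssim\varepsilon_0\big(\sqrt d+\sqrt{\log K}+u\big).$$

**Proof.** If $\mathbb Ee^{Y_i^2/s^2}\le2$ for every $i$, then $\mathbb Ee^{\|Y_i\|_n^2/s^2}\le2$ by convexity. Markov's inequality gives the first two bounds. The third follows from Dudley's bound and a union bound over the clusters. ∎

All three positive results follow from the next statement.

**Theorem 5.2 (The network averages labels).** Let $0<\delta\le2$, and let the labels $y_i\in[-1,1]$ satisfy $\frac1n\sum_i|y_i-\bar y_{\ell(i)}|\le\delta$. Assume (2.1) for one hidden layer, or (2.2) for $D$ layers. Take $\zeta=\gamma\delta/8$ and a suitable deterministic $M\asymp u$ in Theorem 4.2, so that $R\asymp u\sqrt{K/\lambda}$. With probability at least $1-e^{-u^2}$, the conclusions of that theorem hold, and throughout the window (4.2),
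$$\max_\ell\sup_{x\in\mathcal B_\ell}|f(\theta_\tau,x)-\bar y_\ell|\le\gamma\delta/4.$$

#### 5.2.1 Reduction for Theorem 5.2

For each architecture we will verify the hypothesis of Lemma 5.1, which fixes $M$ independently of $c_0,C_0$. Note that $R\gtrsim u+\sqrt{\log K}$. We will then verify the step size condition, (a), (b), and
$$\sup_{\theta\in\mathcal D}\max_\ell\sup_{x\in\mathcal B_\ell}|f(\theta,x)-f(\theta,\mathbf c_\ell)|\lesssim\omega(\sqrt d+R),\tag{5.2}$$
for some $\omega\le c_1\gamma\varepsilon_\star(u)$. The constant $c_1$ can be made arbitrarily small by the choice of $c_0,C_0$.

These facts suffice. The first two terms of $\varepsilon_\star$ give $\omega(\sqrt d+R)\lesssim c_1\gamma\delta$. The third then gives
$$\omega(\delta+2\omega R)\lesssim c_1\gamma\delta\sqrt\lambda/K\asymp c_1\zeta\alpha/q.$$
For small $c_1$, condition (c) holds and the left side of (5.2) is at most $\zeta/2$. Thus $|f(\theta_\tau,x)-\bar f_\ell|\le\zeta$ on $\mathcal B_\ell$. Theorem 4.2 gives a total error of at most $2\zeta=\gamma\delta/4$.

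#### 5.2.2 One hidden layer

For large $C_0$, (2.1) implies $k\ge R^2$. Let $w_j$ denote the rows of the weight matrix.

*Initial function.* Since $\sum_jv_j=0$, we have $Z(0)=0$ and
$$Z(x)-Z(x')=\sum_jv_j(Y_j-\mathbb EY_j),\qquad Y_j=\phi(w_j^Tx)-\phi(w_j^Tx').$$
The $Y_j$ are i.i.d. and $|Y_j|\le\Gamma|w_j^T(x-x')|$. Hence Lemma 5.1 applies, and also
$$\mathbb E(Z(x)-Z(x'))^2\le\Gamma^2\|x-x'\|^2.\tag{5.3}$$

*Condition (a).* Block $j$ of $J(W)^Tz$ is $v_j\mathbf C^T\operatorname{diag}(\phi'(\mathbf Cw_j))z$. Therefore
$$\|J(W)\|\le\Gamma\|\mathbf C\|,\qquad\|J(W)-J(W_0)\|\le\Gamma\|\mathbf C\|\,\|W-W_0\|_F/\sqrt k.$$
Since $\|P\|\le c_{up}/K$, the first bound gives the step size condition. The second gives the stability part of (a) once $k$ exceeds a large multiple of $\|\mathbf C\|^2R^2/\lambda$, as (2.1) ensures.

The matrix $J(W_0)J(W_0)^T$ has mean $\Sigma(\mathbf C)$. It is a sum of $k$ independent positive semidefinite matrices of norm at most $\Gamma^2\|\mathbf C\|^2/k$. By matrix Chernoff, the eigenvalue part of (a) fails with probability at most $K\exp(-C_0u^2K/(8\Gamma^4))\le\frac14e^{-u^2}$.

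*Condition (b).* We have $\nabla f(W,x)=(v\odot\phi'(Wx))x^T$. For $W\in\mathcal D$ and $x\in\mathcal B_\ell$, using $R\le\sqrt k$,
$$\begin{aligned}\|\nabla f(W,x)-\nabla f(W,\mathbf c_\ell)\|_F&\le\Gamma\varepsilon_0+\Gamma\|W(x-\mathbf c_\ell)\|/\sqrt k\\&\le2\Gamma\varepsilon_0+\Gamma\|W_0(x-\mathbf c_\ell)\|/\sqrt k.\end{aligned}\tag{5.4}$$
Put $s_i=\|W_0(x_i-\tilde x_i)\|$. As a function of $W_0$, $\|s_i\|_n$ is $\varepsilon_0$-Lipschitz with mean at most $\varepsilon_0\sqrt k$. Likewise, $\frac1n\sum_i|y_i-\bar y_{\ell(i)}|s_i$ is $\delta\varepsilon_0$-Lipschitz with mean at most $\delta\varepsilon_0\sqrt k$.

Outside an event of probability $3e^{-k/2}\le\frac14e^{-u^2}$, both are at most twice these bounds, and $\|W_0\|\le2\sqrt k+\sqrt d$. Then (5.4) and Lemma 5.1 give (b) with $\omega\asymp\varepsilon_0$.

*Oscillation.* Integrating (5.4) from $W_0$ to $W$ gives
$$|f(W,x)-f(W,\mathbf c_\ell)|\le|Z(x)-Z(\mathbf c_\ell)|+R\Gamma\varepsilon_0\big(4+\sqrt{d/k}\big)\lesssim\varepsilon_0(\sqrt d+R).$$
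This is (5.2). ∎

#### 5.2.3 Several hidden layers

Constants now depend on $D$ and $\phi$, and $\lambda\lesssim1$. For suitable $c_0,C_0$, (2.2) implies
$$\varepsilon_0\le1,\qquad k\ge\max(d,R^2),\qquad k\ge C_0u^2K^2/(4\lambda^2).$$
With probability at least $1-De^{-k/2}$, every initial layer has norm at most $3\sqrt k$. Every layer then has norm at most $4\sqrt k$ on $\mathcal D$.

*Forward pass.* On this event, $x^{(m)}$ is an $O(1)$-Lipschitz function of $x$, and $\|x^{(m)}\|\lesssim1$ for $\|x\|\le2$. Conditionally on the initial layers, Hoeffding's inequality in $v$ verifies the hypothesis of Lemma 5.1.

Fix $\theta\in\mathcal D$ and $x\in\mathcal B_\ell$. Let $\Delta$ denote the change of a quantity from $(\theta_0,\mathbf c_\ell)$ to $(\theta,x)$, and put $\nu=\varepsilon_0+R/\sqrt k$. We have
$$\|\Delta z_m\|\lesssim\sqrt k\,\|\Delta x^{(m-1)}\|+R,\qquad\|\Delta x^{(m)}\|\le\Gamma\|\Delta z_m\|/\sqrt k.$$
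By induction, $\|\Delta x^{(m)}\|\lesssim\nu$ and $\|\Delta z_m\|\lesssim\sqrt k\,\nu$.

*Backward pass.* Define
$$a_D=v,\qquad b_m=\phi'(z_m)\odot a_m,\qquad a_{m-1}=W_m^Tb_m/\sqrt k.$$
Then $\nabla_{W_m}f=b_m(x^{(m-1)})^T$ and $\|a_m\|,\|b_m\|\lesssim1$. In particular $\|P^{1/2}J(\theta_0)\|\lesssim1$, which gives the step size condition.

At $(\theta_0,\mathbf c_\ell)$, each $a_m$ is the image of $v$ under a matrix of norm $O(1)$ that does not depend on $v$. Apply Hoeffding's inequality to the $DkK$ coordinates, using $u^2\ge\log(kK)$. Outside probability $\frac18e^{-u^2}$, all these vectors satisfy $\|a_m\|_\infty\lesssim u/\sqrt k$. Consequently,
$$\|\Delta b_m\|\lesssim\|\Delta a_m\|+u\nu,\qquad\|\Delta a_{m-1}\|\lesssim\|\Delta b_m\|+\nu,\qquad\Delta a_D=0.$$
It follows that, uniformly in $\theta\in\mathcal D$, $\ell$ and $x\in\mathcal B_\ell$,
$$\|\nabla f(\theta,x)-\nabla f(\theta_0,\mathbf c_\ell)\|\lesssim u\nu.$$

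Take $\omega$ to be a large constant times $u\nu$. By (2.2), $\omega\lesssim(c_0+C_0^{-1/2})\gamma\varepsilon_\star(u)$. The last display and Lemma 5.1 give (b), and integration from $\theta_0$ gives (5.2). The display also gives
$$\|P^{1/2}(J(\theta)-J(\theta_0))\|\le\omega\le1/R\le\alpha/16.$$

*Smallest eigenvalue.* Let $\hat Q_m$ be the initial Gram matrix of $x^{(m)}$ at the centers. Given the earlier layers, the preactivations of the $k$ neurons of layer $m$ are i.i.d. vectors $g_{m,j}\sim\mathcal N(0,\hat Q_{m-1})$. Keeping only the gradient of layer $D$,
$$J(\theta_0)J(\theta_0)^T\succeq\hat\Sigma:=\hat Q_{D-1}\odot\frac1k\sum_j\phi'(g_{D,j})\phi'(g_{D,j})^T,\qquad \hat Q_m=\frac1k\sum_j\phi(g_{m,j})\phi(g_{m,j})^T.$$
By Bernstein's inequality and a union bound, outside probability $\frac18e^{-u^2}$ every entry of these averages is within $O(u/\sqrt k)$ of its conditional mean.

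Let $\chi\in\{\phi,\phi'\}$, and let $g,g'$ be standard Gaussians with correlation $r$. The expectation $\mathbb E[\chi(\sigma g)\chi(\sigma'g')]$ is Lipschitz in bounded $\sigma,\sigma'$. It is also Lipschitz in $r$, with derivative $\sigma\sigma'\mathbb E[\chi'(\sigma g)\chi'(\sigma'g')]$.

The diagonal entries of each $Q_m$ equal a positive constant depending only on $\phi$ and $m$. Hence the conditional means are entrywise Lipschitz in the covariance near $Q_{m-1}$. By induction on $m$, the entries of $\hat\Sigma-\Sigma_D$ are $O(u/\sqrt k)$. Thus $\|\hat\Sigma-\Sigma_D\|\lesssim Ku/\sqrt k$, and this norm is at most $\lambda/2$ for large $C_0$. This proves (a). The failure probabilities sum to at most $e^{-u^2}$, which completes the proof of Theorem 5.2. ∎

#### 5.2.4 Completing the proofs of Theorems 2.2–2.4

For scalar labels, $|\bar y_\ell-\tilde y_\ell|\le2\rho$ and $\frac1n\sum_i|y_i-\bar y_{\ell(i)}|\le4\rho\le\delta$. By Theorem 5.2, on $\mathcal B_\ell$,
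$$|f(\theta_T,x)-\tilde y_\ell|\le\frac{\gamma\delta}4+\frac{(1-\gamma)\delta}2<\frac\delta2.$$
So the network is correct. The bounds on $T$ and on the distance come from Theorem 4.2.

For one-hot labels, the loss and the iteration decouple across outputs. Apply Theorem 5.2 with $\delta=1$ to each class indicator and take a union bound. Each output is within $\gamma/4$ of the frequency of its class in the cluster, so the true class has the largest output. ∎

### 5.3 Proof of Theorem 2.5

Constants in this section depend only on $\phi$. For standard Gaussians $g,g'$ with correlation $r$, let $\kappa(r)=r\,\mathbb E[\phi'(g)\phi'(g')]$. The Hermite expansion of $\phi'$ gives
$$\kappa(r)=\sum_{j\ge1}\kappa_jr^j,\qquad\kappa_j\ge0,\qquad 0<\kappa'(1/2)\le\kappa'(1)=\mathbb E\phi'(g)^2+\mathbb E\phi''(g)^2\le2\Gamma^2.$$

#### 5.3.1 Reduction to kernel dynamics

Define $\hat f_0=Z$ and
$$\hat f_{\tau+1}(x)=\hat f_\tau(x)-\frac hn\sum_i\kappa(\langle x,x_i\rangle)\big(\hat f_\tau(x_i)-y_i\big).\tag{5.5}$$
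The next lemma is a version of the linearization theorem of [13].

**Lemma 5.3.** Fix a dataset whose distinct inputs have inner products in $[0,1)$. Fix $0<h\le1/\Gamma^2$ and a finite set $S$ of unit vectors containing the inputs. Then, as $k\to\infty$,
$$\sup_{\tau\ge0}\max_{x\in S}|f(W_\tau,x)-\hat f_\tau(x)|\to0\quad\text{in probability.}$$

**Proof.** If $\phi$ is affine, the two sequences coincide. Otherwise $\phi'$ is bounded and nonconstant, hence not a polynomial, so infinitely many $\kappa_j$ are positive. On the distinct inputs, the matrices $(\langle x,x'\rangle^j)$ tend to the identity. The kernel matrix is therefore positive definite.

Treat each distinct input as a cluster of radius zero, so that $V$ is constant. The following facts hold:

- $\|A\|\le\Gamma$, and $\|F(W_0)\|$ is bounded in probability;
- $A(W)$ and $\nabla f(W,x)$, for $x\in S$, are $\Gamma/\sqrt k$-Lipschitz in $W$;
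- by the law of large numbers, the initial Gram matrix of gradients on $S$ converges to the kernel matrix.

Apply Theorem 4.1 with arbitrarily small $G$. For large $k$, with probability as close to one as desired, all iterates stay in a ball whose radius does not depend on $k$. Moreover, $\sum_\tau h\|F(W_\tau)\|$ is bounded independently of $k$.

In this ball, $\langle\nabla f(W,x),\nabla f(W',x')\rangle=\kappa(\langle x,x'\rangle)+o(1)$ uniformly for $x,x'\in S$. So $f(W_\tau,\cdot)$ satisfies (5.5) on $S$ up to errors $o(1)\,h\|F(W_\tau)\|$, whose sum is $o(1)$.

The linear part of (5.5) has uniformly bounded powers. Indeed, it is a strict contraction in $\|\cdot\|_n$ on functions of the distinct inputs, and at the other points of $S$ it adds a convergent geometric series. The claim follows. ∎

#### 5.3.2 The centers

Let $e_0,\dots,e_K$ be orthonormal. Choose $s\in(0,1/2]$ with $\kappa(1)-\kappa(1-s^2)=\lambda$. This is possible for small $\lambda_0$, and $s\asymp\sqrt\lambda$. For unit $z\perp e_0$, set
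$$x(z)=\sqrt{1-s^2}\,e_0+sz,\qquad\mathbf c_\ell=x(e_\ell).$$
Then $\kappa(\langle x(z),x(z')\rangle)=\kappa(1-s^2)+H(\langle z,z'\rangle)$, where
$$H(t)=\kappa(1-s^2+s^2t)-\kappa(1-s^2).$$
On $[0,1]$ the function $H$ is increasing and convex. With $c_\phi=\kappa'(1/2)/(2\Gamma^2)$,
$$H(0)=0,\qquad H(1)=\lambda,\qquad c_\phi\lambda t\le H(t)\le\lambda t.\tag{5.6}$$
In particular, $\Sigma(\mathbf C)=\kappa(1-s^2)\mathbf 1\mathbf 1^T+\lambda I$ has smallest eigenvalue $\lambda$. Also $\|\mathbf C\|^2\ge K(1-s^2)\ge K/2$.

Take $\mathcal Y=\{0,\pm\delta,\pm(1-\delta),\pm1\}$, and give these seven labels to the last seven clusters. Unless stated otherwise, all other clusters have true label $0$, all inputs equal their centers, and no label is corrupted.

For part 1, Lemma 5.3 lets us assume that the approximation error on the finitely many points used below is at most $\delta/2$ at all times. If $f(W_\tau,\cdot)$ is correct, then at these points
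$$|\hat f_\tau|\le\delta\ \text{ in clusters with label }0,\qquad\pm\hat f_\tau\ge1-\delta\ \text{ in clusters with label }\pm1.\tag{5.7}$$
We show that, with probability at least $0.95$, (5.7) fails for every $\tau$. There are three cases, according to which term attains $\varepsilon_\star(1)$.

We choose $\lambda_0$ small, then a large auxiliary constant $C_2$, then $C_1$, and finally $K_0$. The last choice ensures that $\varepsilon_0\le C_1\sqrt\lambda/K\le s/2$, so the centers are more than $2\varepsilon_0$ apart. It also ensures that the parameter $t$ below is at most $1/2$.

#### 5.3.3 The case $\varepsilon_\star(1)=\sqrt\lambda/K$

Give clusters $1$ and $2$ the true labels $-1$ and $+1$. Let each cluster have $N=\lceil8/\delta\rceil$ samples. Put $I=\{3,\dots,K-7\}$, $m=|I|\ge K/2$ and $t=C_2/K$. In each cluster $\ell\in I$, move two samples to
$$x_\ell^+=x\big(\sqrt{1-t^2}\,e_\ell+te_1\big),\qquad x_\ell^-=x\big(\sqrt{1-t^2}\,e_\ell+te_2\big).$$
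Corrupt the label of $x_\ell^+$ to $1$. These points are within $\sqrt2st\le\varepsilon_0$ of $\mathbf c_\ell$, and the corrupted fraction is $1/N\le\delta/8$.

Define
$$a_\tau=2+\hat f_\tau(\mathbf c_1)-\hat f_\tau(\mathbf c_2),\qquad b_\tau=1-\frac1m\sum_{\ell\in I}\big(\hat f_\tau(x_\ell^+)-\hat f_\tau(x_\ell^-)\big).$$
Condition (5.7) implies $a_\tau\le2\delta$ and $b_\tau\ge1-2\delta\ge1/2$. It therefore suffices to prove that
$$a_\tau\ge Lb_\tau\ge0\quad\text{for all }\tau,\qquad L=5\delta\le5/4.\tag{5.8}$$

Put
$$\mu=H(t),\qquad\nu=\frac{H(1)-H(1-t^2)+(m-1)H(t^2)}m\in[0,\lambda],\qquad\pi=\frac m{KN}\in\Big[\frac\delta{18},1\Big].$$
At the inputs $\mathbf c_1,\mathbf c_2,x_j^+,x_j^-$, the function $\kappa(\langle\mathbf c_1,\cdot\rangle)-\kappa(\langle\mathbf c_2,\cdot\rangle)$ takes the values $\lambda,-\lambda,\mu,-\mu$. At the same inputs, the function $\frac1m\sum_{\ell\in I}[\kappa(\langle x_\ell^+,\cdot\rangle)-\kappa(\langle x_\ell^-,\cdot\rangle)]$ takes the values $\mu,-\mu,\nu,-\nu$. Both vanish at all other inputs. Hence (5.5) gives
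$$\begin{pmatrix}a_{\tau+1}\\b_{\tau+1}\end{pmatrix}=\begin{pmatrix}1-h\lambda/K&h\pi\mu\\h\mu/K&1-h\pi\nu\end{pmatrix}\begin{pmatrix}a_\tau\\b_\tau\end{pmatrix}.$$
All entries are nonnegative, since $h\lambda\le1$. If (5.8) holds at time $\tau$, then $b_{\tau+1}\ge0$ and
$$a_{\tau+1}-Lb_{\tau+1}\ge\Big(1-\frac{h(\lambda+L\mu)}K\Big)(a_\tau-Lb_\tau)+hb_\tau\Big(\pi\mu-\frac{L(\lambda+L\mu)}K\Big).$$
By (5.6), $\lambda+L\mu\le3\lambda$, so the first term is nonnegative. The second is nonnegative once $C_2\ge270/c_\phi$, because then
$$\pi\mu\ge\frac{c_\phi C_2\delta\lambda}{18K}\ge\frac{15\delta\lambda}K.$$
Thus (5.8) is preserved.

By (5.3), $a_0-2$ and $b_0-1$ have $L^2$ norm at most $2\Gamma s$. For small $\lambda_0$, both are at most $0.1$ in absolute value with probability at least $0.95$. On that event (5.8) holds at $\tau=0$, and hence always.

#### 5.3.4 The case $\varepsilon_\star(1)=\delta\sqrt{\lambda/K}$

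Choose disjoint sets $I_+,I_-\subset\{2,\dots,K-7\}$ of size $m=\lfloor K/3\rfloor$, and give their clusters the true labels $+1$ and $-1$. With $t=C_2\delta/\sqrt K$, take the test points
$$x^\pm=x\Big(\sqrt{1-t^2}\,e_1+\frac t{\sqrt m}\sum_{j\in I_\pm}e_j\Big)\in\mathcal B_1.$$
By (5.5), $g_\tau:=\hat f_\tau-Z$ has the form $\sum_j\xi_j\kappa(\langle\mathbf c_j,\cdot\rangle)$. Put $\Xi=\sum_{I_+}\xi_j-\sum_{I_-}\xi_j$. Then
$$\frac1m\Big(\sum_{I_+}g_\tau(\mathbf c_j)-\sum_{I_-}g_\tau(\mathbf c_j)\Big)=\frac{\lambda\Xi}m,\qquad g_\tau(x^+)-g_\tau(x^-)=H(t/\sqrt m)\,\Xi.$$
By (5.3), with probability at least $0.95$ the corresponding differences of $Z$ are $O(s)$ and $O(st)$. For small $\lambda_0$ they are at most $1/2$ and $c_\phi t/2$ in absolute value.

If (5.7) holds, then $\lambda\Xi/m\ge2-2\delta-\frac12\ge1$. By (5.6),
$$\hat f_\tau(x^+)-\hat f_\tau(x^-)\ge c_\phi t\sqrt m-c_\phi t/2>2\delta$$
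for large $C_2$. This contradicts (5.7) in cluster $1$.

#### 5.3.5 The case $\varepsilon_\star(1)=\delta/\sqrt d$

Here $d\ge K/\lambda\ge4K$, so the orthogonal complement of $e_0,\dots,e_K$ has dimension at least $d/2$. Its unit sphere contains a $\frac12$-separated set $\mathcal U$ with $\log|\mathcal U|\gtrsim d$. With $\epsilon=\varepsilon_0/2$, take the test points
$$x_w=\sqrt{1-\epsilon^2}\,\mathbf c_1+\epsilon w\in\mathcal B_1,\qquad w\in\mathcal U.$$
They all have the same inner products with the training inputs. Therefore, for every $\tau$,
$$\hat f_\tau(x_w)-\hat f_\tau(x_{w'})=Z(x_w)-Z(x_{w'}).$$

Pair neurons with opposite output signs and apply the central limit theorem. As $k\to\infty$, the vector $(Z(x_w))_w$ converges in law to a centered Gaussian vector $(X_w)_w$. Its covariance is $\sum_{j\ge1}\hat\phi_j^2\langle x_w,x_{w'}\rangle^j$, where $\hat\phi_j$ are the Hermite coefficients of $\phi$. The inner products lie in $[0,1]$, so, with (5.3),
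$$\operatorname{Var}(\phi(g))\,\|x_w-x_{w'}\|^2\le\mathbb E(X_w-X_{w'})^2\le\Gamma^2\|x_w-x_{w'}\|^2.$$
By Sudakov's inequality, $\max_{w,w'}(X_w-X_{w'})$ has mean $\gtrsim\varepsilon_0\sqrt d=C_1\delta$. By Gaussian concentration, its fluctuations are $O(\varepsilon_0)$. For large $C_1$ and $K_0$, it exceeds $2\delta$ with probability at least $0.96$. So for large $k$, with probability at least $0.95$, (5.7) fails in cluster $1$ at all times. This proves part 1.

#### 5.3.6 The corruption level

Choose a rational $\rho'$ with $\delta/4<\rho'\le\min(\rho,1/4)$, and a common cluster size $N$ with $\rho'N$ an integer. Give clusters $1$ and $2$ the true labels $-1$ and $+1$, and flip the sign of a fraction $\rho'$ of the labels in each.

By (5.5), the difference $U_\tau=\hat f_\tau(\mathbf c_2)-\hat f_\tau(\mathbf c_1)$ satisfies
$$U_{\tau+1}=\Big(1-\frac{h\lambda}K\Big)U_\tau+\frac{h\lambda}K(2-4\rho').$$
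By (5.3), $U_0\le1$ with probability at least $0.95$. On that event, $U_\tau\le2-4\rho'<2-\delta$ for all $\tau$. A correct network must have $f(\mathbf c_2)-f(\mathbf c_1)>2-\delta$. Lemma 5.3 now proves part 2. ∎
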